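# The sharp worst-case length of compressed labeling for recovering most sparse labelsets

Claude

*Autonomous unpublished manuscript*

**Abstract** Compressed labeling (CL) replaces a {0,1} label vector by the signs of its Gaussian projections and trains one classifier per sign. We determine how many signs can be saved by designing the projections for the labelsets at hand. The task is to recover all but a vanishing fraction of $K$ given labelsets, each of cardinality at most $s$, from error-free signs. As $K\to\infty$ and then $s\to\infty$, the worst-case number of signs is $(\sqrt{3/(2\pi)}+o(1))\sqrt s\ln K$. It is attained in polynomial time by encoding the rarest label of each labelset and then projecting on logistic vectors. Gaussian projections need slightly more than twice as many signs. Unless NP ⊆ BPP, no polynomial-time method improves our constant, even if the input is promised to have a lossless code of length $O(\log K)$. For lossless recovery, the $O(\sqrt s)$ approximation ratio of CL is optimal up to a constant factor under the same assumption. This holds even for inputs that admit exactly balanced and independent compressed labels.

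**Keywords** Multi-label prediction · Label compression · Random projection · Logistic distribution · Lower bounds · Hardness of approximation

## 1 Introduction

A multi-label problem with $k$ labels usually exhibits few of the $2^k$ possible labelsets. In all 21 datasets of Zhou et al. (2012), the number $K$ of distinct labelsets is below $k^3$, so $O(\log k)$ bits could name them all. Their method, compressed labeling (CL), obtains its bits as signs of Gaussian projections, drawn without looking at the labels. We ask how much shorter such a code can be made.

A *labelset* is a nonempty set of labels, identified with its indicator row vector. An *$s$-family* is a set $L$ of $K\ge2$ labelsets of cardinality at most $s$. A *code* of length $m\ge1$ is a map
$$z(y)=\operatorname{sign}(yA+b),\qquad A\in\mathbb R^{k\times m},\ b\in\mathbb R^m,$$
where $\operatorname{sign}(0)=-1$. Our constructions have $b=0$, as in CL, while our lower bounds allow any $b$.

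The *recovery rate* under a distribution $\mu$ on $L$ is the probability that the best decoder returns $y\sim\mu$ from $z(y)$. For uniform $\mu$ it equals $|z(L)|/K$. A code is *lossless* if it is injective on $L$, and *perfect* if it maps $L$ bijectively onto $\{\pm1\}^m$.

### 1.1 Three questions

*The question of the entries* Gaussian entries make the agreement of two signs a function of an angle. It is not clear that they make a sign as informative as possible.

*The question of design* The labelsets are known before training, so $A$ may depend on them. Counting shows only that about $\log_2K$ signs are needed.

*The question of favourable labelsets* Under the uniform distribution, a perfect code has balanced and mutually independent bits and the least possible length. It thus solves the three problems that motivate CL. When a perfect code exists, one may hope to compute a nearly perfect one.

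### 1.2 Previous works

*Label compression and one-bit sensing* Hsu et al. (2009) compress labels linearly, and Zhou et al. (2012) keep only the signs. For the family of all $s$-sparse binary vectors, $O(s^{3/2}\log(k/s))$ Gaussian signs are lossless (Acharya et al. 2017). Chung et al. (2026) discuss the gap to the counting bound. Scarlett and Cevher (2017) find thresholds for recovering a uniformly random support from Gaussian designs. We use their way of splitting a competing support into shared and new labels.

*Separating points by hyperplanes* Rajput et al. (2021) separate $K$ unit vectors at mutual angles at least $\delta$ by $O(\delta^{-1}\log K)$ Gaussian hyperplanes. Their lower bound for arbitrary hyperplanes has order $\log K/\sqrt{\delta\log(\delta^{-1}\log K)}$. An $s$-family has $\delta\ge s^{-1/2}$. At this angle the two bounds differ by more than a factor $s^{1/4}$, and the lower one concerns real vectors.

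*Hardness for halfspaces* Separating two point sets by few hyperplanes is hard (Megiddo 1988; Khot and Saket 2011). So is finding one balanced halfspace that cuts few prescribed pairs (Khanna et al. 2026). We know of no earlier sharp constant or tight approximation ratio for codes of arbitrary $s$-families.

### 1.3 The proposed method and its limits

Put
$$\gamma=\sqrt{3/(2\pi)}\approx0.691 .$$
In the following results $\varepsilon>0$ is fixed, $s$ is fixed and large in terms of $\varepsilon$, and $K$ is large in terms of both.

1. A polynomial-time randomized construction has expected recovery rate at least $1-\varepsilon$ with $(1+\varepsilon)\gamma\sqrt s\ln K$ signs, for every $s$-family and every $\mu$ (Theorem 1).
2. The corresponding worst-case constant for Gaussian projections is about $2.008\,\gamma$ (Proposition 1).
3. On some $s$-families, no code of length $(1-2\varepsilon)\gamma\sqrt s\ln K$ has uniform recovery rate $1-\varepsilon$. Unless NP ⊆ BPP, such a code cannot be found efficiently even when a lossless code of length $O(\varepsilon^{-3/2}\log K)$ exists (Theorem 2 and Corollary 1).
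4. Under the same assumption, no efficient algorithm guarantees a lossless code shorter than $c\sqrt s\log_2K$, even when a perfect code exists. Here $c>0$ is absolute. CL attains this order (Corollary 2).

Section 2 gives the construction and Section 3 the lower bounds. Section 4 discusses their scope, and Section 5 concludes.

## 2 Compressed labeling via anchors and logistic projections

Let $h(p)=-p\ln p-(1-p)\ln(1-p)$. A *logistic* variable is $\Lambda=\ln(U/(1-U))$ with $U$ uniform on $(0,1)$. It has mean zero and variance $\sigma^2=\pi^2/3$. We write $S_n$ for a sum of $n$ independent copies.

### 2.1 Anchors

The *frequency* of a label is the number of members of $L$ that contain it.

> **Algorithm 1: Anchored logistic labeling**
>
> **Input:** an $s$-family $L$ and $\varepsilon\in(0,1)$
>
> 1. List the labels occurring in $L$ as $u_1,u_2,\dots$ by nondecreasing frequency.
> 2. Give them distinct words $c_i\in\{\pm1\}^{\lceil\log_2(sK)\rceil}$. Let $A_1$ have row $2^{-i}c_i$ at $u_i$, and zero rows elsewhere.
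> 3. Let $A_2$ have $m_2=\lceil(1+\varepsilon/2)\gamma\sqrt s\ln K\rceil$ columns of independent logistic entries.
>
> **Output:** $A=[A_1,A_2]$

The *anchor* of a labelset is its first label in this list. Anchors combine min-wise hashing (Broder 1997) with the rarest-first order used in similarity joins (Chaudhuri et al. 2006).

**Lemma 1** *The vector $\operatorname{sign}(yA_1)$ determines the anchor of $y$. For $y'\in L$ and $a\ge0$, at most $s2^sK^{a/(a+1)}$ labelsets $y\in L$ have the same anchor as $y'$ and satisfy $|y\setminus y'|=a$.*

*Proof* Since $2^{-i}$ exceeds any finite sum of distinct smaller powers of two, $\operatorname{sign}(yA_1)$ is the word of the anchor.

Let the anchor of $y'$ have frequency $\Delta$. At most $\Delta$ labelsets have this anchor. All their labels have frequency at least $\Delta$, and there are at most $sK/\Delta$ such labels. Hence the count is at most
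$$2^s\min\{\Delta,(sK/\Delta)^a\}\le2^s\Delta^{a/(a+1)}(sK/\Delta)^{a/(a+1)}\le s2^sK^{a/(a+1)}.\qquad\square$$

### 2.2 Entropy of a projection sign

For a square-integrable variable $X$, define $I(X)=\int h(\Pr(X>x))\,dx$. The logistic law is known to maximize $I$ for a given variance (see Klein et al. 2016). We use the underlying inequality in both halves of the paper.

**Lemma 2** *Every event $E$ satisfies $\mathbb E[\Lambda1_E]\le h(\Pr(E))$, with equality when $E$ is an upper tail of $\Lambda$. Under any coupling, $\mathbb E[\Lambda X]\le I(X)$, with equality when $X$ is a nondecreasing function of $\Lambda$.*

*Proof* Among events of probability $p$, the upper tail maximizes $\mathbb E[\Lambda1_E]$. Its value is $\int_{1-p}^1\ln\frac u{1-u}\,du=h(p)$. The second claim follows from $X=\int(1_{X>x}-1_{0>x})\,dx$ and $\mathbb E\Lambda=0$. □

Let $G$ be standard Gaussian, with density $\phi$ and distribution function $\Phi$. Put $\lambda=\ln(\Phi/(1-\Phi))$, so that $\lambda(G)$ is logistic, and let $c_G=I(G)=\mathbb E[G\lambda(G)]$. Integration by parts and two uses of the Cauchy–Schwarz inequality give
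$$\sigma>c_G=\int\frac{\phi^2}{\Phi(1-\Phi)}\ \ge\ \Big(\int\Phi(1-\Phi)\Big)^{-1}=\sqrt\pi .\tag{1}$$
The last integral is half the mean distance between two independent standard Gaussians.

Set $g_a(x)=h(\Pr(S_a>x))$ and $\kappa(n,a)=\mathbb E\,g_a(S_n)$. Thus $\kappa(n,a)$ is the entropy of the sign of a sum of $n+a$ logistic variables, given the first $n$.

**Lemma 3** *For each $\delta>0$ and all sufficiently large $s$,*
$$\gamma\sqrt s\,\kappa(n,a)\ge(1-\delta)\frac a{a+1}\qquad(0\le n\le s,\ a\ge1).$$

*Proof* For $n\ge1$ the density of $S_n$ is even and log-concave. Therefore $\Pr(|S_n|\le x)$ is nonincreasing in $n$. The function $g_a(x)=h(\tfrac12\Pr(|S_a|>|x|))$ is then nonincreasing in $|x|$ and nondecreasing in $a$. It follows that $\kappa(n,a)\ge\kappa(s,\min\{a,5\})$.

For fixed $a$, the local limit theorem for densities and Fatou's lemma give
$$\liminf_{s\to\infty}\gamma\sqrt s\,\kappa(s,a)\ge\frac{\gamma\, I(S_a)}{\sigma\sqrt{2\pi}}=\frac{3I(S_a)}{2\pi^2}.\tag{2}$$
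By Lemma 2, $I(S_1)=\sigma^2$. So the right side of (2) is $1/2$ when $a=1$.

For $a\ge2$, write $S_a=\sum_i\lambda(G_i)$ with independent Gaussians $G_i$. The Gaussian $\bar G=a^{-1/2}\sum_iG_i$ has correlation $a^{-1/2}$ with each $G_i$. Let $\hat\lambda_j$ be the coefficients of $\lambda$ in the orthonormal Hermite basis, so that $\hat\lambda_1=c_G$. Lemma 2 and (1) give
$$I(S_a)\ge\mathbb E[\lambda(\bar G)S_a]=a\sum_j\hat\lambda_j^2a^{-j/2}\ge c_G^2\sqrt a\ge\pi\sqrt a .$$
The right side of (2) is thus at least $3\sqrt a/(2\pi)$. This exceeds $a/(a+1)$ for $a=2,3,4$, and exceeds $1$ for $a=5$. □

### 2.3 Recovery bound

The factor $a/(a+1)$ in Lemma 3 matches the exponent in Lemma 1.

**Theorem 1** (Upper bound) *For every $\varepsilon\in(0,1)$, every $s\ge s_0(\varepsilon)$ and every $s$-family with $K\ge K_0(\varepsilon,s)$, Algorithm 1 returns a code of length at most $(1+\varepsilon)\gamma\sqrt s\ln K$. Its expected recovery rate under any distribution $\mu$ on the family is at least $1-\varepsilon$.*

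*Proof* The length bound holds for large $s$ and $K$, since $A_1$ has only $\lceil\log_2(sK)\rceil$ columns.

Decode a word to a labelset of largest probability among those that produce it. Call $y'\ne y$ a *rival* of $y$ if it has the same anchor and $\mu(y')\ge\mu(y)$. An error at $y$ requires a rival with the same signs under $A_2$. Let $n_a(y)$ count the rivals with $|y\setminus y'|=a$. Bounding $\mu(y)$ by $\mu(y')$ for each rival and applying Lemma 1, we get
$$\sum_y\mu(y)n_a(y)\le s2^sK^{a/(a+1)}.\tag{3}$$

Fix $y$, a subset $y_0\subseteq y$ and an integer $0\le d\le s$. Put $a=|y\setminus y_0|$ and assume $(a,d)\ne(0,0)$. Condition on the rows of $A_2$ indexed by $y$. Any $y'$ with $y'\cap y=y_0$ and $|y'\setminus y|=d$ has the same signs as $y$ with probability $\prod_jp_j$. Here $p_j$ is the conditional probability of agreement in column $j$.

The variables $-\ln p_j\in[0,\infty]$ are independent, and their common law depends only on $(|y_0|,a,d)$.

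- Suppose $a\ge1$. Given the projection $X$ of $y_0$, the mean of $-\ln p_j$ is a cross entropy. It is therefore at least the entropy $g_a(X)$ of the true sign. Hence $\mathbb E[-\ln p_j]\ge\kappa(|y_0|,a)$.
- Suppose $a=0$. Then $d\ge1$, so $p_j<1$ almost surely and the mean is positive.

Apply Lemma 3 with $\delta=\varepsilon/8$, noting that $(1+\varepsilon/2)(1-\delta)>1$. By the law of large numbers, there is $\rho=\rho(\varepsilon,s)>0$ such that
$$\prod_jp_j\le K^{-a/(a+1)-\rho}\quad\text{for all }(y_0,d)$$
with probability $1-o(1)$ as $K\to\infty$. This is uniform in $y$, because there are finitely many laws and at most $2^s(s+1)$ pairs $(y_0,d)$.

A union bound over rivals and (3) now bound the expected error by $o(1)+(s+1)s2^sK^{-\rho}$. This tends to zero. □

Each logistic projection has density at most $1/4$. So rounding $A_2$ to $O(\log K)$ binary places changes no sign, except with probability $o(1)$. The construction and its decoding table therefore take polynomial time.

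### 2.4 Comparison with Gaussian projections

**Lemma 4** *Let $L'$ consist of $N\ge4$ labelsets, and let $p_j$ be the fraction of them with $z_j=1$. Then*
$$\frac{|z(L')|}{N}\le\frac1N+\frac1{\ln N}\sum_{j=1}^mh(p_j).$$

*Proof* For uniform $y\in L'$, the entropy of $z(y)$ is at most $\sum_jh(p_j)$. Apart from one most likely word, every word that occurs has probability $p\in[1/N,1/2]$. It contributes $p\ln(1/p)\ge(\ln N)/N$ to the entropy. □

**Proposition 1** (Gaussian constant) *Let $\gamma_G=\sqrt{2\pi}/c_G$. Then $2\gamma<\gamma_G\le\sqrt2$. The guarantee of Theorem 1 holds for a standard Gaussian matrix with $\gamma_G$ in place of $\gamma$. Conversely, for $s\ge2$ and $K\ge4$ there is an $s$-family on which $m$ Gaussian signs have expected uniform recovery rate at most $1/K+m/(\gamma_G\sqrt{s-1}\,\ln K)$.*

*Proof* The inequalities follow from (1), since $2\gamma=\sqrt{2\pi}/\sigma$.

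With Gaussian entries, the monotonicity and local limit steps of Lemma 3 give $\gamma_G\sqrt s\,\kappa(n,a)\ge1-\delta$ for all $n\le s$ and $a\ge1$. Without anchors, the left side of (3) is at most $K$ for $a\ge1$ and at most $2^s$ for $a=0$. The proof of Theorem 1 applies with these bounds.

For the converse, take $K$ labelsets that share $s-1$ labels and have one private label each. Given the shared projection $X\sim N(0,s-1)$, the fraction $p_j$ has mean $\Phi(X)$. By concavity,
$$\mathbb E\,h(p_j)\le\mathbb E\,h(\Phi(X))\le c_G/\sqrt{2\pi(s-1)}.$$
Now apply Lemma 4. □

Numerically, $c_G\approx1.8064$ and $\gamma_G/\gamma\approx2.008$. Anchors supply the factor two, and logistic entries supply the remaining 0.4%.

## 3 Labelsets that resist compression

The hard family is a union of *stars*. A star consists of a fixed *context* together with one variable label. A sign is informative about that label only when the projection of the context lies near the threshold.

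Each context will carry a *tag* whose weight can cancel most of its projection. It will also carry *checks* derived from a 3-CNF formula $F$. If $F$ is satisfiable, the checks can be made to vanish. Otherwise, any use of the tags makes the checks add noise.

### 3.1 Linear checks from a formula

We use two published results, in the forms stated by Saket (2014, Theorems 2.4 and 2.2).

*Label Cover* (the PCP theorem; Raz 1998; Håstad 2001). There is an absolute $c_0>0$ with the following property. For every $\zeta>0$, a polynomial-time reduction maps $F$ to a biregular bipartite graph on $U\cup V_0$, with maps $\pi_{vu}:[R]\to[R']$ on its edges. The integers $R,R'$ are bounded in terms of $\zeta$. An assignment $\ell$ satisfies an edge if $\pi_{vu}(\ell(v))=\ell(u)$.

- If $F$ is satisfiable, some assignment satisfies every edge. Otherwise none satisfies more than a fraction $\zeta$.
- For every $v\in V_0$ and nonempty $\alpha\subseteq[R]$, a random neighbour $u$ has $\mathbb E\,|\pi_{vu}(\alpha)|^{-1}\le|\alpha|^{-c_0}$.

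*Reverse hypercontractivity* (Mossel et al. 2013). Draw $X$ from a finite product space, and obtain $X'$ by resampling each coordinate independently with probability $1/2$. If $E,E'$ have measure at least $\rho$, then $\Pr(X\in E,\,X'\in E')\ge\rho^5$.

The next lemma is Saket's reduction. We repeat its analysis because we need a count of quadruples at every density.

**Lemma 5** *For each $\eta>0$, a polynomial-time reduction maps $F$ to a set $V$ and a list of quadruples in $V^4$ that covers $V$. If $F$ is satisfiable, $V$ has a two-colouring with no monochromatic quadruple. Otherwise, every $I\subseteq V$ of density $\rho$ contains at least a fraction $\rho^{10}-\eta$ of the quadruples.*

*Proof* Let $V=V_0\times\{\pm1\}^R$. Choose uniformly $u\in U$, two independent neighbours $v_0,v_1$, and $f\in\{0,1\}^{R'}$. Write $\pi_i=\pi_{v_iu}$. For $i=0,1$, choose $\omega_i\in\{\pm1\}^R$ uniformly. Form $\omega_i'$ by negating coordinate $j$ if $f(\pi_i(j))=i$, and resampling it otherwise. List the quadruple
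$$\big((v_0,\omega_0),(v_0,\omega_0'),(v_1,\omega_1),(v_1,\omega_1')\big)$$
once for each equally likely outcome.

Given a satisfying assignment $\ell$, colour $(v,\omega)$ by coordinate $\ell(v)$ of $\omega$. The pair with $i=f(\ell(u))$ receives both colours.

Now let $F$ be unsatisfiable. Let $I_v$ be the indicator of the part of $I$ above $v$, with mean $\rho_v$. Given $f$, the $i$th pair lies in $I$ with probability
$$\sum_\alpha\hat I_{v_i}(\alpha)^2(-1)^{|\alpha|}\,1[f\equiv i\text{ on }\pi_i(\alpha)].$$
Put $\Gamma_i(\alpha)=\hat I_{v_i}(\alpha)^2(-1)^{|\alpha|}2^{-|\pi_i(\alpha)|}$. The fraction of quadruples inside $I$ is then
$$\mathbb E\sum_{\pi_0(\alpha_0)\cap\pi_1(\alpha_1)=\emptyset}\Gamma_0(\alpha_0)\Gamma_1(\alpha_1).\tag{4}$$

The vector $-\omega_i'$ arises from $\omega_i$ by resampling each fibre of $\pi_i$ with probability $1/2$. Reverse hypercontractivity gives $\sum_\alpha\Gamma_i(\alpha)\ge\rho_{v_i}^5$. Without the disjointness condition, (4) would therefore be at least $\mathbb E_u(\mathbb E_{v\sim u}\rho_v^5)^2\ge\rho^{10}$.

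It remains to bound the omitted terms in absolute value. Fix an integer $d$. By Parseval's identity and $2^{-n}\le1/n$, terms with $\max_i|\alpha_i|>d$ contribute at most $2d^{-c_0}$.

For the other terms, let each $v$ draw $\alpha$ with probability $\hat I_v(\alpha)^2$ and take a random element of it. If no element is drawn, $v$ takes any value. Let each $u$ make a fresh draw of this kind at a random neighbour and project it. This random assignment satisfies at most a fraction $\zeta$ of the edges, so these terms contribute at most $d^2\zeta$.

Finally, choose $d$ and then $\zeta$ so that $2d^{-c_0}+d^2\zeta\le\eta$. □

A *check* is a subset $C\subseteq\{0,\dots,n\}$ of size at most five. Its value at $x\in\mathbb R^{n+1}$ is $x(C)=\sum_{i\in C}x_i$. A *bundle* is a distribution on checks. The next lemma borrows the idea of covering all tests by a few solutions from Guruswami et al. (2002). It expresses covers by linear equations as in Arora et al. (1997).

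**Lemma 6** *For each integer $r\ge1$, a polynomial-time reduction maps $F$ to a list of bundles with the following properties.*

1. *If $F$ is satisfiable, there are $2^{10}$ vectors $x$ with $x_0=1$ such that, for every bundle, one of them makes all its checks zero.*
2. *Suppose $F$ is unsatisfiable and $|x_0|\ge\theta>0$. Let $\nu_B(x)=\Pr_{C\sim B}(|x(C)|\ge\theta/5)$. Then a uniform bundle $B$ satisfies $\mathbb E_B(1+r\nu_B(x))^{-1/2}\le21/\sqrt r$.*

*Proof* Apply Lemma 5 with $\eta=1/r$. Besides $x_0$, introduce a variable $x_{l,e,j}$ for each $l\in[10]$, quadruple $e$ and position $j\in[4]$. The *long* check of $(l,e)$ is $x_0+\sum_jx_{l,e,j}$. Its four *short* checks are the single variables $x_{l,e,j}$.

There is one bundle for each $(v_1,\dots,v_{10})\in V^{10}$. It first picks $l$ uniformly. With probability $1/2$ it returns the long check of $(l,e)$ for a uniform $e$. Otherwise it returns the short check of a uniform pair $(e,j)$ with $e_j=v_l$.

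Suppose a colouring as in Lemma 5 exists. For each $\chi\in\{\pm1\}^{10}$, set $x_0=1$. For each $(l,e)$, set $x_{l,e,j}=-1$ at the first position whose colour differs from $\chi_l$, and $0$ at the other positions. All long checks vanish. The short checks of a bundle vanish when $\chi$ lists the colours of $v_1,\dots,v_{10}$.

Suppose instead that $F$ is unsatisfiable. Call a check *heavy* if $|x(C)|\ge\theta/5$. Since $|x_0|\ge\theta$, one of the five checks of each $(l,e)$ is heavy. Let $\nu_l(v)$ be the probability of a heavy check given $l$ and $v_l=v$.

Fix $\tau\ge1/r$, and suppose $I=\{v:\nu_l(v)<\tau\}$ has density $\rho>0$. At most a fraction $2\tau$ of the quadruples have a heavy long check. At most a fraction $8\tau$ have a heavy short check at a vertex of $I$. Lemma 5 gives $\rho^{10}\le10\tau+1/r\le11\tau$.

If $\nu_B(x)<\tau$, then $\nu_l(v_l)<10\tau$ for all ten independent vertices. Hence $\Pr_B(\nu_B(x)<\tau)\le110\tau$ for all $\tau\ge1/r$. Consequently
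$$\mathbb E_B(1+r\nu_B(x))^{-1/2}\le\int_0^1\min\Big\{1,\frac{110}{rt^2}\Big\}\,dt\le\frac{21}{\sqrt r}.\qquad\square$$

**Lemma 7** *Let $F$ be unsatisfiable, and let $(x^T)_{T\in\mathcal T}$ be any finite collection of vectors in $\mathbb R^{n+1}$. Draw a uniform bundle $B$. Independently for $i\le r$, draw a uniform $T_i\in\mathcal T$, a check $C_i\sim B$ and a fair bit $\xi_i\in\{0,1\}$. Put*
$$Z=\sum_{i=1}^r\xi_i\,x^{T_i}(C_i),\qquad Q(\theta)=\sup_c\Pr(c<Z\le c+\theta).$$
*Then a uniform $T$ satisfies $\mathbb E_TQ(|x_0^T|)\le300/\sqrt r$.*

*Proof* Fix $\theta>0$ such that a fraction $q>0$ of the indices have $|x_0^T|\ge\theta$. Let $\mathbb E'$ denote the average over those indices. Let $H$ count the $i$ with $|x^{T_i}(C_i)|\ge\theta/5$. Given $B$, the variable $H$ is binomial with success probability $p_B\ge q\,\mathbb E'\nu_B(x^T)$.

Erdős (1945) showed that if $H$ numbers have modulus at least $\theta'$, then at most $\binom H{\lfloor H/2\rfloor}\le2^H/\sqrt{H+1}$ of their subset sums lie in a half-open interval of length $\theta'$. Apply this to five intervals of length $\theta/5$, conditioning on everything except the corresponding $H$ bits. This gives $Q(\theta)\le5\,\mathbb E(H+1)^{-1/2}$.

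The binomial law gives $\mathbb E[(H+1)^{-1}\mid B]\le\min\{1,1/(rp_B)\}\le2/(1+rp_B)$. By Jensen's inequality and Lemma 6,
$$Q(\theta)\le5\sqrt2\,\mathbb E_B(1+rp_B)^{-1/2}\le\frac{5\sqrt2}{\sqrt q}\,\mathbb E'\,\mathbb E_B(1+r\nu_B(x^T))^{-1/2}\le\frac{150}{\sqrt{qr}}.$$
When $\theta$ is the $i$th largest of the values $|x_0^T|$, we have $q\ge i/|\mathcal T|$. Also $Q(0)=0$. Averaging over $i$ proves the claim. □

### 3.2 The family of stars

We use the uniform convergence theorem for halfspaces (see Li et al. 2001). There is an absolute $C_0\ge1$ such that, with probability at least $0.99$, a sample of $\lceil C_0s^2(d+1)\rceil$ independent points from any distribution on $\mathbb R^d$ estimates the measure of every halfspace to within $1/s$.

Fix $\varepsilon\in(0,1)$, take $s$ large, and set
$$r=\lfloor\varepsilon s/20\rfloor,\qquad D=\lceil10^9\varepsilon^{-3}\rceil,\qquad t=s-5r-D-5 .$$
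From now on, $o(1)$ refers to $s\to\infty$ with $\varepsilon$ fixed. It is uniform in the formula and in the code.

> **Algorithm 2: Labelsets from a formula**
>
> **Input:** a 3-CNF formula $F$ of size $|F|$
>
> 1. Apply Lemma 6, and put $N=(sn|F|)^s$. Create a *pool* $P$ of $N$ labels, and three *identifier* alphabets of $N$ labels each.
> 2. Draw a list $\mathcal T$ of $\lceil C_0s^2(N+1)\rceil$ independent uniform $t$-subsets of $P$. For each entry $T$, create labels $(T,0),\dots,(T,n)$, and call $(T,0)$ its *tag*. Let $k$ be the total number of labels.
> 3. Define a *random context* as the multiset union of four independent parts:
>    - a uniform $T\in\mathcal T$ together with its tag;
>    - $D$ independent uniform pool labels;
>    - the labels $(T_i,j)$ with $j\in C_i$ and $\xi_i=1$, drawn as in Lemma 7;
>    - one uniform label from each identifier alphabet.
> 4. Draw $M=\lceil C_0s^2(k+1)\rceil$ independent contexts, each conditioned on having no repeated label.
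>
> **Output:** all sets $X\cup\{u\}$, where $X$ is a drawn context and $u\in P\setminus X$

A context has at most $t+1+D+5r+3=s-1$ labels, so the output $L$ is an $s$-family. An unconditioned context repeats a label with probability at most $s^2/N$. Thus step 4 can be done by rejection, and the running time is polynomial for fixed $s$.

We have $M=O(s^4nN)\le N^{1+5/s}$. Two contexts share all three identifiers with probability at most $M^2/N^3=o(1)$. Call an outcome *typical* if this does not happen and the samples in steps 2 and 4 estimate all halfspaces to within $1/s$. For large $s$, an outcome is typical with probability at least $0.9$. Its $M$ stars are then disjoint, each has $N'=N-t-D$ members, and
$$K=MN'\ge|F|,\qquad\ln K=(2+o(1))\ln N'.\tag{5}$$

### 3.3 Entropy of an arbitrary sign

The next proof uses the symmetrization that shows majority to maximize total influence among monotone functions (see O'Donnell 2014, Chap. 2). Logistic variables take the place of bits.

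**Lemma 8** *Let $F$ be unsatisfiable and the outcome typical. Fix any $w\in\mathbb R^k$ and $b\in\mathbb R$. Let $p_X$ be the fraction of labelsets $y$ in the star of $X$ with $yw+b>0$. Then*
$$\frac1M\sum_Xh(p_X)\le\frac{1+\varepsilon/2+o(1)}{2\gamma\sqrt s}.$$

*Proof* Write $w(X)$ for the total weight of the labels in $X$. Choose a nondecreasing function $w^*$ such that $w^*(\Lambda)$ has the law of $w(u)$ for uniform $u\in P$. By Lemma 2,
$$g(x):=h\big(\Pr\nolimits_{u\in P}(x+w(u)>0)\big)=\mathbb E\big[\Lambda\,1_{x+w^*(\Lambda)>0}\big].\tag{6}$$
The function $g$ takes values in $[0,1]$, and its superlevel sets are intervals. So in either sample, the mean of any translate of $g$, evaluated at the weight, is within $2/s$ of its true mean.

*Step 1: pass to a random context.* A star omits fewer than $s$ pool labels. Hence $h(p_X)$ differs from $g(b+w(X))$ by at most $h(s/N)$. Replacing the sampled contexts by their distribution costs at most $2/s$. Removing the conditioning costs at most $s^2/N$. Up to $O(1/s)$, the required average is therefore
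$$\mathbb E\,g\big(w(T)+x_0^T+W+Z+Y\big).\tag{7}$$
Here $x_j^T$ is the weight of label $(T,j)$, and $W$ is the weight of the $D$ extra pool labels. The variable $Z$ is that of Lemma 7, and $Y$ is $b$ plus the identifier weights. The variables $T,W,Z,Y$ are independent.

*Step 2: delete the tag.* Fix $T$ and $Y$, and define
$$\psi(v)=\Pr\nolimits_Z\big(w(T)+x_0^T+v+Z+Y>0\big)-\Pr\nolimits_Z\big(w(T)+v+Z+Y>0\big).$$
Then $|\psi|\le Q(|x_0^T|)$ everywhere. Let $\Lambda_0,\Lambda_1,\dots$ be fresh independent logistic variables, and put $W'=\sum_{i=0}^Dw^*(\Lambda_i)$. By (6) and symmetry, the contribution of the tag to the conditional mean in (7) is
$$\mathbb E[\Lambda_0\psi(W')]=\frac1{D+1}\mathbb E\Big[\psi(W')\sum_{i=0}^D\Lambda_i\Big]\le\frac{\sigma\,Q(|x_0^T|)}{\sqrt{D+1}}.$$
By Lemma 7 and the choice of $r$ and $D$, its average is at most
$$\frac{300\,\sigma}{\sqrt{r(D+1)}}\le\frac{\varepsilon/4}{2\gamma\sqrt s}.\tag{8}$$

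*Step 3: bound the remainder.* Without the tag, $T$ enters (7) only through $w(T)$. Replacing $T$ by a uniform $t$-subset of $P$ costs at most $2/s$. Replacing that subset by $t$ independent pool labels costs at most $s^2/N$.

Let $E$ be the event that $\sum_{i=0}^tw^*(\Lambda_i)+W+Z+Y>0$. By (6), symmetry and the central limit theorem, the resulting mean is
$$\mathbb E[\Lambda_01_E]=\frac{\mathbb E\big[1_E\sum_{i=0}^t\Lambda_i\big]}{t+1}\le\frac{\mathbb E\max\{S_{t+1},0\}}{t+1}=\frac{(1+o(1))\,\sigma}{\sqrt{2\pi t}}.\tag{9}$$
Now $\sigma/\sqrt{2\pi}=1/(2\gamma)$ and $\sqrt{s/t}\le1+\varepsilon/4+o(1)$. Adding (8), (9) and the $O(1/s)$ errors proves the lemma. □

### 3.4 Lower bounds

**Theorem 2** (Gap theorem) *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1)$ and every fixed $s\ge s_1(\varepsilon)$, Algorithm 2 runs in randomized polynomial time. With probability at least $0.9$, it returns an $s$-family $L$ with $K\ge|F|$ and the following properties.*

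1. *If $F$ is satisfiable, $L$ has a lossless code with $b=0$ and length at most $C\varepsilon^{-3/2}\ln K$.*
2. *If $F$ is unsatisfiable, every code of length $m$ satisfies*
$$\frac{|z(L)|}K\le\frac{(1+\varepsilon)\,m}{\gamma\sqrt s\,\ln K}.$$

*Proof* Assume the outcome is typical. For part 2, apply Lemma 4 to each star and Lemma 8 to each column. This gives
$$\frac{|z(L)|}K\le\frac1{N'}+\frac{(1+\varepsilon/2+o(1))\,m}{2\gamma\sqrt s\,\ln N'}.$$
The first term is negligible against the second, because $N\ge s^s$. Now use (5).

For part 1, first use $3\lceil\log_2N\rceil$ columns to spell out the three identifiers in binary. These columns separate different stars.

Next, for each of the $2^{10}$ vectors $x$ in Lemma 6, add $\lceil2\pi\sqrt{D+1}\ln K\rceil$ independent columns. In each of them, give the pool labels independent standard Gaussian weights. Give label $(T,j)$ the weight $-x_jw(T)$, and give the identifiers weight zero.

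Consider a star, and choose $x$ so that all checks in the bundle of its context vanish. In the columns belonging to $x$, the tag cancels $w(T)$ because $x_0=1$. Each included check contributes $-w(T_i)\,x(C_i)=0$. Only the $D$ extra pool labels and the variable label remain.

Two members of the star thus have Gaussian projections of correlation $D/(D+1)$. By the angle formula of Goemans and Williamson (1995), their signs differ with probability
$$\frac1\pi\arccos\frac D{D+1}\ge\frac1{\pi\sqrt{D+1}}.$$
The expected number of unseparated pairs is at most $\binom K2K^{-2}<1$. So some choice of weights is lossless. Its length is $O(\sqrt D\ln K)=O(\varepsilon^{-3/2}\ln K)$. □

**Corollary 1** (The constant $\gamma$ is optimal) *Fix $\varepsilon\in(0,1/2)$ and $s\ge s_1(\varepsilon)$. Call a code* short *if its length is at most $(1-2\varepsilon)\gamma\sqrt s\ln K$ and its uniform recovery rate is at least $1-\varepsilon$.*

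1. *There are arbitrarily large $s$-families with no short code.*
2. *Unless* NP ⊆ BPP, *no randomized polynomial-time algorithm finds a short code with probability at least $1/2$ on every $s$-family that has a lossless code of length at most $C\varepsilon^{-3/2}\ln K$.*

*Proof* Since $(1+\varepsilon)(1-2\varepsilon)<1-\varepsilon$, part 2 of Theorem 2 excludes short codes. Applying it to large unsatisfiable formulas proves the first claim, with no complexity assumption.

For the second claim, run the supposed algorithm three times on the output of Algorithm 2. Accept $F$ if some returned code is short, which can be checked by evaluating the code on $L$. This decides satisfiability with error below $1/3$. □

**Corollary 2** (Lossless codes) *On every $s$-family, $\lceil2\pi\sqrt s\ln K\rceil$ Gaussian signs are lossless with probability at least $1/2$. Conversely, there is an absolute $c>0$ such that the following holds for every sufficiently large fixed $s$. Unless* NP ⊆ BPP, *no randomized polynomial-time algorithm distinguishes $s$-families that have a perfect code from those whose lossless codes all have length at least $c\sqrt s\log_2K$.*

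*Proof* The first claim is the usual union bound. The angle $\theta$ between distinct labelsets satisfies
$$\cos^2\theta\le\frac{|y\cap y'|}{\max\{|y|,|y'|\}}\le1-\frac1s .$$
So each Gaussian sign separates them with probability at least $1/(\pi\sqrt s)$.

For the converse, apply Theorem 2 with $\varepsilon=1/2$, and assume $C\ge1$. Put $m_0=\lceil2^{3/2}C\ln K\rceil$. Add $2^{m_0}-K$ singleton labelsets on new labels. The enlarged family has size $2^{m_0}$, which is polynomial in $K$.

If $F$ is satisfiable, pad the lossless code to length $m_0$. Give each new label a different unused word as its row. The resulting code is perfect.

If $F$ is unsatisfiable, any lossless code is also lossless on $L$. Its length is therefore at least $\frac23\gamma\sqrt s\ln K\ge c\sqrt s\,m_0$. □

Every lossless code has length at least $\log_2K$. Unless NP ⊆ BPP, the best polynomial-time approximation ratio for the shortest lossless code is therefore $\Theta(\sqrt s)$, and CL attains it.

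## 4 Discussion

### 4.1 Consequences for multi-label learning

In our asymptotic regime, adapting the projections to the labels improves the worst-case guarantee of CL by a factor of about 2.008 and no more. Particular families allow a further saving of order $\sqrt s$. Unless NP ⊆ BPP, no efficient method can always find it.

Our decoder returns only members of $L$, and we assume error-free signs, so unseen labelsets and classifier errors are outside the model. The constants in Section 3 are large. We make no empirical claim about datasets of small label cardinality.

### 4.2 Relationship with compressed sensing

One-bit compressed sensing usually treats all $s$-sparse vectors, for which $\ln K$ has order $s\ln(k/s)$. Our hard families have only $K=k^{2+o(1)}$ members. Counting would allow $O(\log k)$ signs for them, yet every matrix needs $\Omega(\sqrt s\log k)$. The obstruction is the geometry of halfspaces. Our results do not determine the length needed for the family of all sparse vectors.

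## 5 Conclusion

As $K\to\infty$ and then $s\to\infty$, recovering almost all of $K$ labelsets of cardinality at most $s$ takes $(\sqrt{3/(2\pi)}+o(1))\sqrt s\ln K$ signs in the worst case. Anchors and logistic projections attain this length efficiently. Unless NP ⊆ BPP, the existence of much shorter codes does not let an efficient algorithm improve the constant. For lossless recovery the order is the same, but we locate the worst-case constant only between $\sqrt{3/(2\pi)}$ and $2\pi$.
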